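# Tight bounds on ratio search for directed densest subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directed densest subgraph (DDS) problem asks for vertex sets $S,T$ that maximize $|E(S,T)|/\sqrt{|S||T|}$. Standard algorithms guess the ratio $|S|/|T|$ and solve one linear program (LP) per guess. On $n$ vertices, the known bounds on the number of guesses are $O(n^2)$ for an exact answer and $O(\varepsilon^{-1}\log n)$ for a $(1+\varepsilon)$-approximation. We determine the worst-case number for algorithms that access the graph only through the optimal subgraphs and values of these LPs. For an exact answer it is $\Theta(n^{4/3})$ on simple graphs, and $\Theta(n)$ when degrees are bounded by a sufficiently large constant. For every $\varepsilon$ below a small absolute constant it is $\Theta(\varepsilon^{-1/2}\log(1+n^{4/3}\sqrt\varepsilon))$ on simple graphs. A fixed grid of ratios attains the upper bounds, while the lower bounds allow adaptivity and randomization. The two exact lower bounds also hold for the divide-and-conquer algorithm of Ma et al., including its core pruning.

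**Keywords** Directed graph · Densest subgraph discovery · Query complexity · Lower bound

## 1 Introduction

Dense parts of a directed graph can reveal communities, link spam and purchased followers [11, 12]. Kannan and Vinay [9] measure the density of two vertex sets $S,T$ by $|E(S,T)|/\sqrt{|S||T|}$, and the *directed densest subgraph* (DDS) problem asks for the densest pair. Once the ratio $c=|S|/|T|$ of an optimal pair is known, one LP solves the problem. The number of ratios tried is therefore the overhead that these methods pay for edge directions.

**Prior works** Charikar [6] tries all $O(n^2)$ ratios, or $O(\varepsilon^{-1}\log n)$ of them for a $(1+\varepsilon)$-approximation. Ma et al. [12] introduce an LP whose optimum, the *$c$-biased DDS*, rules out a whole interval of ratios. Their algorithm `CP-Exact` uses this in a divide-and-conquer search. It solves between 9 and 49 LPs on their datasets, but its stated worst-case bound is still $n^2$. This leaves open *how many LPs are needed, and whether a better search strategy could guarantee the small counts seen in practice.*

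**Contributions** Let $n$ and $m$ be the numbers of vertices and edges. Table 1 collects our tight bounds.

1. *A fixed grid of ratios.* A set of $O((n^2m)^{1/3})$ ratios, depending only on $n$ and $m$, always yields an exact DDS. Its LPs can all be solved in parallel.
2. *Matching lower bounds on dense graphs.* Every search that sees the graph only through fixed-ratio queries needs $\Omega(n^{4/3})$ of them. This holds even if each query reveals the entire vertex vector to which the Frank–Wolfe method of [12] converges. We also obtain tight bounds for small $\varepsilon>0$ and for integer weights.
3. *A matching lower bound on sparse graphs.* We construct bounded-degree graphs with $\Omega(n)$ DDSs of distinct ratios, and deduce that $\Omega(n)$ LP queries are necessary.
4. *Lower bounds with core pruning.* `CP-Exact` solves $\Omega(n^{4/3})$ and $\Omega(n)$ LPs on these two families, whatever rule selects its next ratio.

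**Table 1** Worst-case number of LP queries in the model of Sect. 3.2

| Graphs on $n$ vertices | Accuracy | Previous bound | This paper |
|---|---|---|---|
| Simple | exact | $O(n^2)$ | $\Theta(n^{4/3})$ |
| Degrees at most a large constant | exact | $O(n^2)$ | $\Theta(n)$ |
| Integer weights in $[1,W]$ | exact | $O(n^2)$ | $\Theta(\min\{n^2,n^{4/3}W^{1/3}\})$ |
| Simple | $1+\varepsilon$, $\varepsilon\le\varepsilon_0$ | $O(\varepsilon^{-1}\log n)$ | $\Theta(\varepsilon^{-1/2}\log(1+n^{4/3}\sqrt\varepsilon))$ |

Here $\varepsilon_0$ is a small absolute constant. The lower bounds are asymptotic, and we make no attempt to optimize their constants. They count LPs and do not bound the running time of arbitrary algorithms.

**Outline** Section 2 discusses earlier work, and Sect. 3 defines the model. Section 4 gives the upper bound. Sections 5 and 6 give the lower bounds, and Sect. 7 treats `CP-Exact`. Section 8 concludes. Two supporting lemmas are proved in the Appendix (Sect. 9).

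## 2 Related work

**Densest subgraphs of directed graphs** Khuller and Saha [10] replace Charikar's LPs by flow computations. Ma et al. [13] add $[x,y]$-cores and divide-and-conquer, and [12] develops the convex-programming version studied here. Sawlani and Wang [16] reduce approximate DDS to $O(\varepsilon^{-1}\log n)$ vertex-weighted undirected instances. Recent work improves graph reduction and the inner solver [17], and sparsification [14]. The latter still quotes the counts $n^2$ and $O(\varepsilon^{-1}\log n)$. We know of no published subquadratic bound on the number of ratios for the exact problem, and of no lower bound for adaptive ratio search. See [11] for a survey.

**Parametric cuts and lattice points** The fixed-ratio problems belong to a monotone minimum-cut family with two parameters. General families of this kind can have exponentially many optimal cuts [1]. A lower bound for DDS needs many optimal pairs of almost equal density in an unweighted graph, which leads to integer points near a cone. Our upper bound adapts the determinant idea of Jarník [8] and Andrews [2]. Finding lattice points in thin caps of a curved body is also a classical theme; see Bárány and Larman [3]. Our lifting lemma uses Charikar's level-set rounding [6], and Sect. 6 encodes implications by cuts as Picard does [15].

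## 3 Preliminaries

### 3.1 Problem definition

Let $G=(V,E)$ be a directed graph with at least one edge. A *pair* $P=(S,T)$ of vertex sets has the *triple* $(s,t,e)=(|S|,|T|,|E(S,T)|)$. With positive integer edge weights, $e$ and $m$ denote total weights. For $s,t>0$, the *density* and *position* of $P$ are
$$\rho(P)=\frac e{\sqrt{st}},\qquad \theta(P)=\tfrac12\ln\frac st .$$
A DDS is a pair of maximum density $\rho^*$. We describe a guessed ratio $c$ by $x=\sqrt c$ or by $\theta=\ln x$.

**Definition 3.1** (*Biased density* [12]) Put $A_\theta(P)=(s/x+xt)/2$ and
$$\rho_\theta(P)=\frac e{A_\theta(P)}=\frac{\rho(P)}{\cosh(\theta-\theta(P))}.\tag{3.1}$$
A *$\theta$-biased DDS* is a pair attaining the maximum $\rho_\theta^*$ of this quantity.

This is the $c$-biased DDS of [12], and $\rho_\theta^*$ is the value of their program $\mathsf{LP}(c)$. Clearly $\rho^*=\max_\theta\rho^*_\theta$.

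For $\lambda,\mu>0$, let $f_{\lambda,\mu}(P)=e-\lambda s-\mu t$. We identify $(\lambda,\mu)$ with $(\theta,g)$ through $\lambda=g/(2x)$ and $\mu=gx/2$, so that
$$f(P)=e-gA_\theta(P)=A_\theta(P)\,(\rho_\theta(P)-g).\tag{3.2}$$
A *maximizer* is a pair, possibly empty, that maximizes $f$. We use three standard facts.

- Since $f$ is supermodular, there is a unique largest maximizer.
- In a maximizer, each vertex of $S$ sends weight at least $\lambda$ to $T$, and every other vertex sends at most $\lambda$. The symmetric statement holds for $T$ and $\mu$.
- At $g=\rho_\theta^*$, the nonempty maximizers are the $\theta$-biased DDSs. In particular, a DDS is a maximizer for $\lambda=e/(2s)$ and $\mu=e/(2t)$.

Given $x,D>0$, we assign to a triple the *local coordinates*
$$A=\frac{s/x+xt}2,\qquad B=\frac{s/x-xt}2,\qquad C=e-DA.\tag{3.3}$$
This linear map has determinant $-1/2$, and $st=A^2-B^2$.

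### 3.2 Ratio search

**Definition 3.2** (*Queries*) An *LP query* at $\theta$ returns the largest $\theta$-biased DDS and its triple. A *full query* at $\theta$ returns the largest maximizer and its triple for every $g>0$.

A full query includes the LP query and the outcome of any binary search over $g$. It also determines the optimal vertex vector $\mathbf r$ of the quadratic program in [12, Sect. 9.1], whose superlevel sets are these maximizers (compare [7]). Queries do not return the dual variables of individual edges, since those would list the whole graph.

**Problem 3.1** (*$\varepsilon$-search*) An algorithm knows $V$ and the class of graphs under consideration, and accesses $G$ only through queries. With probability at least $2/3$, it must output a number in $[\rho^*/(1+\varepsilon),\rho^*]$. Its cost is the worst-case expected number of queries. The case $\varepsilon=0$ is *exact search*.

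## 4 From DDS to a fixed grid of LPs

We first show that the optimal ratio need not be guessed exactly.

**Lemma 4.1** *Let $P$ be a DDS at position $\theta^*$, and let*
$$0<\delta\le\frac15\left(\frac{\exp(2|\theta^*|)}{n^2m}\right)^{1/3}.$$
*Suppose $\theta^*-\delta\le\varphi_-\le\theta^*\le\varphi_+\le\theta^*+\delta$, and let $P_\pm$ be a $\varphi_\pm$-biased DDS. Then $P_-$ or $P_+$ is a DDS.*

**Proof** Since $\exp(2|\theta^*|)\le n$, we have $\delta\le1/5$. Suppose both densities are below $\rho^*$. By (3.1),
$$\frac{\rho(P_\pm)}{\cosh(\varphi_\pm-\theta(P_\pm))}\ge\frac{\rho^*}{\cosh(\varphi_\pm-\theta^*)}.$$
Hence $\rho(P_\pm)\ge\rho^*/\cosh\delta$, and $\theta(P_\pm)$ is strictly closer to $\varphi_\pm$ than $\theta^*$ is. Thus $\psi_\pm=\theta(P_\pm)-\theta^*$ satisfies $0<\pm\psi_\pm<2\delta$.

Use (3.3) with $x=\exp\theta^*$ and $D=\rho^*$. Then $P$ has coordinates $(A,0,0)$ with $0<A\le m/\rho^*$. With $r_\pm=\sqrt{s_\pm t_\pm}$, the other two pairs satisfy
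$$0<\pm B_\pm=r_\pm\sinh|\psi_\pm|\le2.1\,\delta r_\pm,$$
$$0<-C_\pm\le r_\pm\rho^*(\cosh2\delta-1/\cosh\delta)\le2.6\,\delta^2\rho^*r_\pm .$$
Also $r_\pm\le n\exp(-|\theta(P_\pm)|)$, so $r_+r_-\le2.3\,n^2\exp(-2|\theta^*|)$. By these signs, the determinant of the three coordinate vectors has absolute value
$$0<A\,(|B_+C_-|+|B_-C_+|)\le26\,\delta^3n^2m\exp(-2|\theta^*|)<\tfrac12 .$$
The determinant of the three integer triples therefore has absolute value strictly between 0 and 1, which is impossible. □

Write $\Phi(\Lambda,\varepsilon)=\varepsilon^{-1/2}\ln(1+\Lambda\sqrt\varepsilon)$ and $\Phi(\Lambda,0)=\Lambda$. Note that $\Phi(\Lambda,\varepsilon)\le\Lambda$.

**Algorithm 1** (`Grid-DDS`)

1. Put $\Lambda=(n^2m)^{1/3}$. Any upper bound on $m$ may be used.
2. For $j=0,\dots,\lfloor\frac12\ln n\rfloor$, put $\delta_j=\max\{\sqrt\varepsilon,\exp(2j/3)/(5\Lambda)\}$. Divide each of $[j,j+1]$ and $[-j-1,-j]$ into $\lceil1/\delta_j\rceil$ equal parts.
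3. Make an LP query at every endpoint, and return the densest answer.

**Theorem 4.1** *For $0\le\varepsilon\le1$, on a graph with positive integer weights, Algorithm 1 returns a pair of density at least $\rho^*/(1+\varepsilon)$ using $O(\Phi((n^2m)^{1/3},\varepsilon))$ nonadaptive LP queries.*

**Proof** Let a DDS have position $\theta^*$, and put $j=\lfloor|\theta^*|\rfloor$. If $\delta_j=\sqrt\varepsilon$, then (3.1) shows that the nearest query returns density at least $\rho^*/\cosh\sqrt\varepsilon\ge\rho^*/(1+\varepsilon)$. Otherwise Lemma 4.1 applies to the two grid points around $\theta^*$. Since every $\delta_j\le1$, the number of queries is
$$O\Big(\sum_{j\ge0}\min\{\varepsilon^{-1/2},\,5\Lambda\exp(-2j/3)\}\Big)=O(\Phi(\Lambda,\varepsilon)).\qquad\square$$

Only the spacing matters, so a slightly finer grid of rational values of $c$ works equally well.

## 5 Lower bounds on dense graphs

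Section 5.1 gives two general tools. Section 5.2 builds a graph in which quadratically many edge counts can be set independently. Section 5.3 uses this freedom to hide a denser pair, and Sect. 5.4 derives the bounds.

### 5.1 Proof framework

**Lemma 5.1** *Let $G_0,\dots,G_q$ share a vertex set, and let $I_1,\dots,I_q$ be disjoint intervals, called windows. Suppose that for each $i\ge1$ we have $\rho^*(G_i)>(1+\varepsilon)\rho^*(G_0)$, and that $G_i$ and $G_0$ answer all queries outside $I_i$ identically. Then every $\varepsilon$-search makes at least $q/3$ queries in expectation on $G_0$.*

**Proof** Run the algorithm on $G_0$ and $G_i$ with the same random bits. With probability at least $1/3$ both runs are correct, so their outputs differ. In that event the run on $G_0$ queries $I_i$. Sum over $i$. □

We describe our graphs by *templates*. A template has rows $u$ and columns $v$ with positive integer sizes $p_u,p_v$, and nonnegative integer weights $w_{uv}$. A pair consists of a set of rows and a set of columns. Its triple records the two total sizes and the total weight between them.

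Suppose $\kappa,K$ are positive integers such that every $d_{uv}=\kappa w_{uv}/(p_up_v)$ is an integer in $[0,K]$. For positive integers $a,b$, the *$(a,b)$-lift* is the following simple directed graph. Replace row $u$ by $K$ groups of $ap_u$ vertices, and column $v$ by $K$ groups of $bp_v$ vertices. Add all edges from group $i$ of $u$ to groups $i+1,\dots,i+d_{uv}$ of $v$, with indices taken modulo $K$.

**Lemma 5.2** *The largest maximizer of $f_{\lambda,\mu}$ in the lift is the lift of the largest maximizer of $f_{\lambda/(\kappa b),\,\mu/(\kappa a)}$ in the template. Lifting multiplies densities, including $\rho^*$, by $\kappa\sqrt{ab}$. It shifts the positions of pairs and queries by $\frac12\ln(a/b)$.*

The proof is in the Appendix.

### 5.2 A template whose optimal pairs are prefixes

Write $[s]=\{1,\dots,s\}$, and call $([s],[t])$ a *prefix pair*.

**Example 5.1** Take real weights $w_{ij}=(\sqrt i-\sqrt{i-1})(\sqrt j-\sqrt{j-1})$. Every nonempty prefix pair has weight $\sqrt{st}$ and is a DDS. To obtain a simple graph, we flatten the large weights of this example, scale it, and round its prefix sums.

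Put $\Gamma=2000^3/256$. Fix a positive integer $k$ and a number $L$ with
$$2000\le L\le\frac{k^2}{27\Gamma^2}.\tag{5.1}$$
Let $N=9k$ and $D\in[Lk,2Lk]$. Define $U(s)=\min\{s/\sqrt k,\sqrt s\}$ and $u_i=U(i)-U(i-1)$. Then $u_i=1/\sqrt k$ for $i\le k$, and
$$\frac1{6\sqrt k}\le u_i\le\frac1{2\sqrt k}\quad(k<i\le N),\qquad u_i-u_{i+1}\ge\frac1{108k^{3/2}}\quad(k<i<N).\tag{5.2}$$

A *rounding* is an integer function $F$ on $\{0,\dots,N\}^2$ that vanishes on both axes and satisfies $|F(s,t)-DU(s)U(t)|\le1$. Its template has $N$ rows and $N$ columns, all of size 1, with weights
$$w_{ij}=F(i,j)-F(i-1,j)-F(i,j-1)+F(i-1,j-1).$$
The pair $([s],[t])$ has weight $F(s,t)$. Moreover $|w_{ij}-Du_iu_j|\le4$, so $1\le w_{ij}\le3L$.

**Lemma 5.3** *In the template of any rounding, the following are prefix pairs:*

1. *every maximizer containing both a row and a column of index greater than $k$;*
2. *every DDS.*

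**Proof** Let $(S,T)$ be such a pair, and put $d(i)=\sum_{j\in T}w_{ij}$. We first show that $[k]\subseteq S$. Fix $i\le k$.

In case 1, take $i'\in S$ with $i'>k$. By (5.2), $w_{ij}-w_{i'j}\ge L/12-8>0$ for all $j$. Hence $d(i)>d(i')\ge\lambda$.

In case 2, we have $Du_iu_j\ge L/6>12$, so $2w_{ij}>w_{i'j}$ for all $i',j$. Hence $d(i)>e/(2s)=\lambda$.

In both cases $i\in S$. By symmetry, $[k]\subseteq T$.

Let $S$ and $T$ consist of $r_S$ and $r_T$ maximal runs of consecutive indices. The rounding errors telescope along each run, so
$$\Big|d(i)-Du_i\sum_{j\in T}u_j\Big|\le4r_T\quad\text{for every row }i,\qquad\text{and}\qquad\sum_{j\in T}u_j\ge\sqrt k.$$
Suppose $r_S\ge2$. Let $i>k$ be the first row outside $S$, and let $i'$ be the last row in $S$. Then $i'-i\ge r_S-1$ and $d(i)\le\lambda\le d(i')$. By (5.2),
$$0\ge d(i)-d(i')\ge\frac L{108}(r_S-1)-8r_T\ge9r_S-8r_T .$$
Thus $r_S\ge2$ implies $r_T>r_S$. Symmetrically, $r_T\ge2$ implies $r_S>r_T$. Therefore $r_S=r_T=1$. □

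### 5.3 Hiding a denser pair

We now need integer triples very close to the cone $e=D\sqrt{st}$. Put
$$\eta=\big(\Gamma/(Lk^4)\big)^{1/3}.$$
By (5.1), $Lk^2\eta^2\le1/3$. In particular, $\eta\le k\eta<1/70$.

**Lemma 5.4** *There are $D\in[Lk,2Lk]$ and a set $\mathcal X\subseteq[1,2]$ of measure at least $1/2$ with the following property. For every $x\in\mathcal X$ and every real target $(A_0,B_0,C_0)$, some integer triple has local coordinates satisfying*
$$|A-A_0|\le k/10,\qquad|B-B_0|\le k\eta/10,\qquad|C-C_0|\le Dk\eta^2/10 .$$

The proof is in the Appendix. Fix this $D$, and let $\mathcal T_0$ be the template of $F_0(s,t)=\lfloor DU(s)U(t)\rfloor$. Since $U(s)\le\sqrt s$, Lemma 5.3 gives $\rho^*(\mathcal T_0)\le D$.

**Lemma 5.5** *For every $x\in\mathcal X$, there is a rounding whose template $\mathcal T_x$ has the following properties:*

1. *$\rho^*(\mathcal T_x)\ge(1+\eta^2/4)D$;*
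2. *it answers every full query with $|\theta-\ln x|\ge5\eta$ exactly as $\mathcal T_0$ does;*
3. *it has the same row and column sums as $\mathcal T_0$.*

**Proof** Apply Lemma 5.4 to the target $(3k,0,Dk\eta^2)$ to obtain a *planted* triple. Apply it to the targets $(4k,\pm k\eta,-Dk\eta^2)$ to obtain two *guards*. Since $s=x(A+B)$ and $t=(A-B)/x$, all three triples have $k<s,t<N$. With $\tau=B/A$ and $\sigma=C/(DA)$, they satisfy
$$\begin{aligned}\text{planted:}&\quad|\tau|\le0.04\eta,&&0.25\eta^2\le\sigma\le0.4\eta^2;\\ \text{guards:}&\quad0.2\eta\le\pm\tau\le0.3\eta,&&-0.3\eta^2\le\sigma\le-0.2\eta^2.\end{aligned}\tag{5.3}$$
We have $e=DA(1+\sigma)$ and $\sqrt{st}=A\sqrt{1-\tau^2}$. Hence
$$DA\sigma\le e-D\sqrt{st}\le DA(\sigma+\tau^2).$$
For a guard the right side is negative, so $e\le F_0(s,t)$. For the planted triple the left side is positive and the right side is at most $2.6Lk^2\eta^2<1$, so $e=F_0(s,t)+1$.

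Define $\mathcal T_x$ by increasing $F_0$ by one at the planted point $(s,t)$. The result is still a rounding. The pair $Q=([s],[t])$ now has the planted triple, which proves property 1. The weight of an arbitrary pair changes by
$$(\mathbf 1_S(s)-\mathbf 1_S(s+1))\,(\mathbf 1_T(t)-\mathbf 1_T(t+1)).\tag{5.4}$$
This proves property 3.

For property 2, let $\theta=\ln x+\varphi$ with $|\varphi|\ge5\eta$, and fix $g>0$. Each of the three triples satisfies
$$A_\theta=A\cosh\varphi\,(1-\tau\tanh\varphi),\qquad\rho_\theta=\frac{D(1+\sigma)}{\cosh\varphi\,(1-\tau\tanh\varphi)}.$$
Take the guard whose $\tau$ has the sign of $\varphi$. Its $A_\theta$ exceeds that of the planted triple, because their values of $A$ are at least $3.9k$ and at most $3.1k$, respectively. Its $\rho_\theta$ is also larger. Indeed, with $y=|\tanh\varphi|\ge4.9\eta$,
$$(1-0.3\eta^2)(1-0.04\eta y)-(1+0.4\eta^2)(1-0.2\eta y)\ge0.16\eta y-0.7\eta^2>0 .$$
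By (3.2), the planted value of $f$ is either negative or smaller than the guard's value. In both templates, $Q$ has at most the planted weight, and the guard's prefix pair has at least the guard's weight. So $Q$ is a maximizer in neither template.

Now take a maximizer of either template. If (5.4) were nonzero for it, Lemma 5.3 would make it a prefix pair, and it would equal $Q$. Thus every maximizer of either template has the same weight in both. The two maximum values are therefore equal, and so are the two sets of maximizers. □

Choose a maximal subset $\{x_1,\dots,x_q\}$ of $\mathcal X$ with pairwise distances at least $20\eta$. The intervals of radius $20\eta$ around these points cover $\mathcal X$, so
$$q\ge\frac1{80\eta}=\Omega\big((Lk^4)^{1/3}\big).\tag{5.5}$$
The windows $(\ln x_i-5\eta,\ \ln x_i+5\eta)$ are disjoint and lie in $[-0.1,0.8]$.

### 5.4 The tight bounds

**Theorem 5.1** *There are absolute constants $\varepsilon_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$, the optimal cost of $\varepsilon$-search on simple $n$-vertex directed graphs is $\Theta(\Phi(n^{4/3},\varepsilon))$. In particular, exact search costs $\Theta(n^{4/3})$. This holds for LP queries and for full queries, even if all indegrees and outdegrees are given in advance.*

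**Proof** The upper bound is Theorem 4.1 with $m\le n^2$.

For the lower bound, take $L=2000$, $K=6000$ and $\kappa=1$. Let $k_0$ be the least $k$ satisfying (5.1), and put $\varepsilon_0=\eta(k_0)^2/5$ and $n_0=24Kk_0$. Let $k\ge k_0$ be the largest integer with
$$24Kk\le n\qquad\text{and}\qquad\varepsilon\le\eta(k)^2/5 .$$
Put $J=\lfloor\log_4(n/(24Kk))\rfloor$. Let $G_0$ be the disjoint union of the $(4^j,4^{J-j})$-lifts of $\mathcal T_0$ for $j=0,\dots,J$. It has at most $24Kk\,4^J\le n$ vertices. Pad it with isolated vertices.

Obtain $G_{ij}$ by using $\mathcal T_{x_i}$ in lift $j$. This preserves all degrees. By Lemmas 5.2 and 5.5,
$$\rho^*(G_{ij})\ge(1+\eta^2/4)\,2^JD>(1+\varepsilon)\rho^*(G_0).$$
The largest maximizer of a disjoint union is the union of the largest maximizers of its parts. Hence the answers of $G_{ij}$ and $G_0$ can differ only within the $i$-th window shifted by $(2j-J)\ln2$. Consecutive shifts differ by $\ln4>0.9$, so all these windows are disjoint. Lemma 5.1 and (5.5) give cost at least
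$$(J+1)q/3=\Omega\big(k^{4/3}\ln(1+n/k)\big).$$

By the maximality of $k$, either $k=\Theta(n)$ or $k^{4/3}=\Theta(\varepsilon^{-1/2})$. In the first case the bound is $\Omega(n^{4/3})$. In the second, $(n/k)^{4/3}=\Theta(n^{4/3}\sqrt\varepsilon)$. In both cases the bound is $\Omega(\Phi(n^{4/3},\varepsilon))$. □

**Theorem 5.2** *For sufficiently large $n$ and every integer $W\ge1$, exact search on $n$-vertex graphs with integer edge weights in $[1,W]$ costs $\Theta(\min\{n^2,n^{4/3}W^{1/3}\})$, with either kind of query.*

**Proof** For the upper bound, apply Theorem 4.1 with $m\le n^2W$, or query every ratio $s/t$. For $W<6000$, the lower bound follows from Theorem 5.1. Otherwise take $k=\lfloor n/18\rfloor$ and $L=\min\{W/3,\ k^2/(27\Gamma^2)\}$. Use the templates themselves as weighted graphs, with edges directed from rows to columns and with isolated vertices as padding. Lemmas 5.1 and 5.5, together with (5.5), give the bound. □

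**Comparison with the state of the art** Trying all $n^2$ ratios is thus optimal in this model exactly when weights of order $n^2$ are allowed. For approximation, the spacing $\sqrt\varepsilon$ in Algorithm 1 is an easy consequence of the formula (3.1) from [12]. Theorem 5.1 shows that no adaptive rule improves on the resulting grid by more than a constant factor.

## 6 Lower bounds on bounded-degree graphs

Dense graphs have enough edges to set every prefix sum separately. For sparse graphs we use the triples $(y^2,z^2,2yz)$ instead, all of which have density 2.

### 6.1 A template with many densest subgraphs

We need the following standard fact. There is a constant $d_0$ such that, on any number of vertices, some graph of maximum degree at most $d_0$ has at least $j$ edges across every cut whose smaller side has $j$ vertices. Random regular graphs provide this for large sizes [4], and complete graphs for the remaining sizes. We call these graphs expanders.

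Fix an integer $M$ that is sufficiently large in terms of $d_0$, and put $\alpha=M+1$ and $\beta=M$. A *unit* consists of one row and one column. There are three types, with *nominal* triples
$$X=(\alpha^2,\beta^2,2\alpha\beta),\quad Y=(\beta^2,\alpha^2,2\alpha\beta),\quad Z=(2\alpha\beta,\,2\alpha\beta,\,2\alpha^2+2\beta^2).$$
At $g=2$, with $\xi=\alpha-\beta x$ and $\zeta=\alpha x-\beta$, their values are
$$f(X)=-\xi^2/x,\qquad f(Y)=-\zeta^2/x,\qquad f(Z)=2\xi\zeta/x.\tag{6.1}$$

A *link* of strength $\omega$ from one unit to another removes weight $\omega$ from the first unit's own edge. It places that weight between the first unit's row and the second unit's column. Thus a set of whole units has its nominal weight minus the strengths of the links leaving it. A *block* is a set of units connected by an expander, with each expander edge replaced by two opposite links of strength 120.

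The template $\mathcal T$ is built as follows.

- There are $2k$ layers of $X$-units, and layer $i$ has $2i-1$ units. The first $k$ layers together form one block. Each later layer is its own block.
- The $Y$-units are arranged in the same way.
- For each $(i,j)\in[2k]^2$ there is a unit $Z_{ij}$ with two links of strength 40. One enters the block containing $X$-layer $i$, and the other enters the block containing $Y$-layer $j$.

The first block of either type has $k^2$ units and receives $2k^2$ links from $Z$-units. Each later block has more than $2k$ units and receives $2k$ such links. We distribute these links so that no unit receives more than two.

**Lemma 6.1** *Let $|\theta|\le2/M$ and $2/\cosh(3/M)\le g\le2$. In $\mathcal T$, and in any single block of units of arbitrary types, every maximizer consists of whole units and has no leaving link.*

**Proof** We have $\lambda,\mu\ge1/2$, and all sizes are at least $M^2$. A row or column has weight at most $120d_0+80<M^2/2$ outside its own unit. If it were selected without its partner, removing it would increase $f$. So a maximizer consists of whole units.

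A nominal triple has $\sqrt{st}\le3M^2$, density in $[2,2+M^{-2}]$, and a position $\theta'$ with $|\theta'|\le1/M$. Moreover, $g\cosh(\theta-\theta')$ is within $10/M^2$ of 2. Hence its value satisfies $|f|\le33$.

Suppose a maximizer splits a block, with $j\ge1$ units on the smaller side. Moving those units to the other side recovers at least $120j$ from block links and loses at most $(33+80)j$. This is an improvement, so no block is split. Finally, if a selected $Z_{ij}$ had a leaving link, removing it would gain at least $40-33>0$. □

For $k\le a,b\le2k$, let $P_{ab}$ consist of the first $a$ $X$-layers, the first $b$ $Y$-layers, and all $Z_{ij}$ with $i\le a$ and $j\le b$. No link leaves it, so its triple is
$$a^2X+b^2Y+abZ=(y^2,z^2,2yz),\qquad y=\alpha a+\beta b,\quad z=\beta a+\alpha b.\tag{6.2}$$

**Lemma 6.2** *We have $\rho^*(\mathcal T)=2$. The pairs $P_{ab}$ are DDSs, and they have $\Omega(k^2)$ distinct positions.*

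**Proof** Links preserve row sums, and two opposite links together preserve column sums. So every row and column has weight per unit of size at most $2\alpha/\beta+80/M^2\le2\exp(2/M)$.

Suppose $\rho(P)>2$. Then $2\sqrt{st}<e\le2\exp(2/M)\min\{s,t\}$, so $|\theta(P)|<2/M$. At $\theta=\theta(P)$ and $g=2$, we have $f(P)>0$. By Lemma 6.1, a maximizer contains whole layers only, say $a$ of type $X$ and $b$ of type $Y$, and at most $ab$ units of type $Z$. Any $a$ layers contain at least $a^2$ units. By (6.1), the maximizer has value at most
$$\frac{-a^2\xi^2-b^2\zeta^2+2ab|\xi\zeta|}x\le0,$$
a contradiction.

By (6.2), each $P_{ab}$ has density 2. Its position $\ln(y/z)$ is strictly increasing in $a/b$, and $[k,2k]^2$ contains $(6/\pi^2+o(1))k^2$ coprime pairs. □

### 6.2 The tight bound

**Theorem 6.1** *There is a constant $\Delta$ such that exact search on simple $n$-vertex directed graphs with indegrees and outdegrees at most $\Delta$ costs $\Theta(n)$ LP queries.*

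**Proof** Theorem 4.1 gives the upper bound.

For the lower bound, take consecutive distinct positions $\theta_1<\theta_2$ from Lemma 6.2, attained by $P_{ab}$ and $P_{a'b'}$. Let $H$ be a new block with $2aa'$ units of type $X$, $2bb'$ of type $Y$, and $ab'+a'b$ of type $Z$. In the notation of (6.2), its triple is
$$(2yy',\ 2zz',\ 2yz'+2y'z).$$
Its position is $(\theta_1+\theta_2)/2$, and its density is $2\cosh\gamma>2$, where $\gamma=(\theta_2-\theta_1)/2$.

We claim that adding $H$ to $\mathcal T$ as a separate component changes no LP answer outside $[\theta_1,\theta_2]$. Fix such a $\theta$, and put $g=\rho^*_\theta(\mathcal T)$. It suffices to show that every nonempty pair inside $H$ has $f<0$.

Put $x_0=\alpha/\beta$ and $\theta_0=\ln x_0\le1/M$. The first $X$-block of $\mathcal T$ has density 2 and position $\theta_0$. The first $Y$-block has density 2 and position $-\theta_0$. Also $-\theta_0<\theta_1<\theta_2<\theta_0$.

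*Case $|\theta|\le\theta_0$.* Here $2/\cosh(2/M)\le g\le2$. By Lemma 6.1, the only possible nonempty maximizer in $H$ is all of $H$. Let $d>0$ be the distance from $\theta$ to $[\theta_1,\theta_2]$. Then
$$\rho_\theta(H)=\frac{2\cosh\gamma}{\cosh(\gamma+d)}<\frac2{\cosh d}\le g .$$
So the empty pair is the only maximizer, as required.

*Case $\theta>\theta_0$.* By the previous case at $\theta_0$, every nonempty pair in $H$ has $e<s/x_0+x_0t$. The column sums of $H$ give $e\le2x_0t$. Average these two inequalities, giving the first one weight $2x_0^2/(x_0^2+x^2)\in(0,1)$. This yields
$$e<\frac{2x_0(s+x^2t)}{x_0^2+x^2}=\frac{2A_\theta}{\cosh(\theta-\theta_0)}\le gA_\theta .$$
The case $\theta<-\theta_0$ is symmetric, which proves the claim.

Using every second gap between consecutive positions gives $\Omega(k^2)$ disjoint windows. All the templates have $O(k^2)$ units, bounded sizes and weights, and a bounded number of nonzero weights in each row and column. Their $(1,1)$-lifts, with common constants $\kappa$ and $K$, therefore have $O(k^2)$ vertices and bounded degrees. Choose $k=\Theta(\sqrt n)$, pad to a common set of $n$ vertices, and apply Lemmas 5.1 and 5.2. □

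## 7 Divide-and-conquer with core pruning

`CP-Exact` also reads the graph to compute cores, so it needs a separate argument. The $[p,p']$-core is the largest pair with internal outdegrees at least $p$ and internal indegrees at least $p'$ [13]. A call of the algorithm on a ratio interval $[c_l,c_r]$ does the following [12, Algorithm 2].

1. It restricts the current graph to its $[\tilde\rho/(2\sqrt{c_r}),\ \tilde\rho\sqrt{c_l}/2]$-core, for some $\tilde\rho\le\rho^*$.
2. It chooses $\theta$ and computes an exact $\theta$-biased DDS $P$ of that graph.
3. It discards from its interval only positions within distance $|\theta(P)-\theta|$ of $\theta$, and recurses on the rest.

It continues until every feasible ratio has been discarded. We allow any rule for choosing $\theta$.

**Lemma 7.1** *Let $\delta\ge0$, and let $P_1,\dots,P_q$ be pairs whose positions differ pairwise by more than $\delta$. Suppose each $P_i$ has density at least $\rho^*/\cosh\delta$, internal outdegrees at least $\frac{\rho^*}2\sqrt{t_i/s_i}$, and internal indegrees at least $\frac{\rho^*}2\sqrt{s_i/t_i}$. Then the procedure makes at least $q/2$ calls.*

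**Proof** Consider a call whose interval contains the ratio of $P_i$. The degree conditions keep $P_i$ inside the core of this call and of all its ancestors. Put $d=|\theta(P)-\theta|$ and $d_i=|\theta(P_i)-\theta|$. Then
$$\frac{\rho^*}{\cosh d}\ge\rho_\theta(P)\ge\rho_\theta(P_i)\ge\frac{\rho^*}{\cosh\delta\,\cosh d_i}\ge\frac{\rho^*}{\cosh(d_i+\delta)} .$$
So if the call discards $\theta(P_i)$, then $d-\delta\le d_i\le d$. At most one of the positions on each side of $\theta$ satisfies this. □

**Theorem 7.1** *For every rule for choosing $\theta$, `CP-Exact` solves $\Omega(n^{4/3})$ LPs on some simple $n$-vertex graphs, and $\Omega(n)$ LPs on some such graphs of bounded degree.*

**Proof** For bounded degree, apply Lemma 7.1 with $\delta=0$ to the lifted DDSs of Lemma 6.2, one for each position. Every DDS satisfies the degree conditions, by Sect. 3.1.

For the first bound, take the $(1,1)$-lift of $\mathcal T_0$ with $L=2000$, $K=6000$, $\kappa=1$ and $k=\Theta(n)$. Let $P_i$ be the lifted prefix pair of the guard with $\tau>0$ at $x_i$. By (5.3), its position lies in $(\ln x_i,\ \ln x_i+\eta)$, so these positions are more than $\eta$ apart. Its density is at least $D(1-0.3\eta^2)\ge\rho^*/\cosh\eta$.

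If this prefix pair is $([s],[t])$, each of its internal outdegrees is at least
$$Du_s\sqrt t-1\ge\frac D2\sqrt{\frac ts}+\frac{D\sqrt t}{8s^{3/2}}-1\ge\frac D2\sqrt{\frac ts}+\frac L{216}-1\ge\frac{\rho^*}2\sqrt{\frac ts}.$$
Indegrees are symmetric. Apply Lemma 7.1 with $\delta=\eta$, and use (5.5). □

## 8 Conclusion

A fixed grid of $O((n^2m)^{1/3})$ ratios finds an exact DDS. In the query model, no strategy improves on it by more than a constant factor, either on all simple graphs or on graphs whose degrees are bounded by a large constant. The small LP counts observed for divide-and-conquer must therefore come from properties of the datasets beyond sparsity.

One range remains open. For graphs with $n$ vertices and at most $m$ edges, where $\Delta n\le m\le n^2$, padding our constructions gives a lower bound of $\Omega(n+m^{2/3})$ LP queries. This meets the upper bound only at the two ends of the range.

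## 9 Appendix

**Proof of Lemma 5.2** A template triple $(s,t,e)$ lifts to $(Kas,\,Kbt,\,\kappa Kab\,e)$. This gives the stated changes in density and position. Write $\bar f=f_{\lambda/(\kappa b),\,\mu/(\kappa a)}$ for the template objective. The lift of a pair $P$ has value $\kappa Kab\,\bar f(P)$.

Let $(S,T)$ be a maximizer in the lift. Since $\lambda,\mu>0$, the set $S$ contains only row vertices and $T$ only column vertices. Let $y_u$ and $y_v$ be the selected fractions of the vertices replacing row $u$ and column $v$. The graph between these two vertex sets is biregular, so at most a fraction $\min\{y_u,y_v\}$ of its edges is selected. Let $P_h$ be the template pair of all rows and columns with fraction at least $h$. Then
$$f_{\lambda,\mu}(S,T)\le\kappa Kab\int_0^1\bar f(P_h)\,dh .$$
Hence the two maxima agree up to the factor $\kappa Kab$, and $P_h$ is a maximizer for almost every $h$. For all small $h>0$, the lift of $P_h$ contains $(S,T)$. So the lift of the largest template maximizer is a maximizer and contains every other one.

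Finally, $\rho^*$ is the largest $g$ at which some $\theta$ has a nonempty maximizer. It therefore also scales by $\kappa\sqrt{ab}$. □

**Proof of Lemma 5.4** Put $(b_1,b_2,b_3)=(k,\ k\eta,\ Lk^2\eta^2)/2000$. Then $b_1b_2b_3=1/256$, $b_2\le b_1$, $b_2<1/4$ and $b_3<1$. Let $\mathcal B$ be the set of real triples with $|A|\le b_1$, $|B|\le b_2$ and $|C|\le b_3$. By (3.3), its volume is $16b_1b_2b_3=1/16$.

Choose $x\in[1,2]$ and $D\in[Lk,2Lk]$ independently and uniformly. We bound the probability that $\mathcal B$ contains a nonzero integer triple $(s,t,e)$. If $t=0$, then $|B|<1/4$ forces $s=0$, and then $|C|<1$ forces $e=0$. By symmetry we may therefore assume $t\ge1$. The identities $xt=A-B$ and $s=x^2t+2xB$ give $t\le2b_1$ and $1\le s\le4t$.

Fix such $s$ and $t$. Since $\partial B/\partial x\le-t/2$, the event $|B|\le b_2$ has probability at most $4b_2/t$. For fixed $x$ we have $A\ge1$, so $DA$ is uniform on an interval of length at least 1. It is within $b_3$ of an integer with probability at most $4b_3$. The total probability is thus at most
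$$\sum_{1\le t\le2b_1}4t\cdot\frac{4b_2}t\cdot4b_3\le128\,b_1b_2b_3=\tfrac12 .$$
Hence, for some $D$, the set $\mathcal X$ of those $x$ for which $\mathcal B$ has no nonzero integer point has measure at least $1/2$.

Fix $x\in\mathcal X$. Let $\nu_i$ be the least factor such that $\nu_i\mathcal B$ contains $i$ linearly independent integer vectors. Minkowski's second theorem [5] states that $\nu_1\nu_2\nu_3\operatorname{vol}(\mathcal B)\le8$ for every origin-symmetric convex body $\mathcal B\subset\mathbb R^3$. Since $\nu_1,\nu_2\ge1$, we get $\nu_3\le128$.

Take three independent integer vectors in $128\mathcal B$. Express the real triple with coordinates $(A_0,B_0,C_0)$ in this basis, and round each coefficient to the nearest integer. The error lies in $192\mathcal B$. Since $192/2000<1/10$ and $Lk^2\le Dk$, the resulting integer triple satisfies the required bounds. □

## References

1. Allman, M., Lo, V., McCormick, S.T.: Complexity of source-sink monotone 2-parameter min cut. Oper. Res. Lett. **50** (2022)
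2. Andrews, G.E.: A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans. Am. Math. Soc. **106** (1963)
3. Bárány, I., Larman, D.G.: The convex hull of the integer points in a large ball. Math. Ann. **312** (1998)
4. Bollobás, B.: The isoperimetric number of random regular graphs. Eur. J. Comb. **9** (1988)
5. Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer (1959)
6. Charikar, M.: Greedy approximation algorithms for finding dense components in a graph. In: APPROX (2000)
7. Danisch, M., Chan, T.H.H., Sozio, M.: Large scale density-friendly graph decomposition via convex programming. In: WWW (2017)
8. Jarník, V.: Über die Gitterpunkte auf konvexen Kurven. Math. Z. **24** (1926)
9. Kannan, R., Vinay, V.: Analyzing the structure of large graphs. Manuscript (1999)
10. Khuller, S., Saha, B.: On finding dense subgraphs. In: ICALP (2009)
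11. Luo, W., Ma, C., Fang, Y., Lakshmanan, L.V.S.: A survey of densest subgraph discovery on large graphs. arXiv:2306.07927
12. Ma, C., Fang, Y., Cheng, R., Lakshmanan, L.V.S., Han, X., Li, X.: Accelerating directed densest subgraph queries with software and hardware approaches. VLDB J. (2023). doi:10.1007/s00778-023-00805-0
13. Ma, C., Fang, Y., Cheng, R., Lakshmanan, L.V.S., Zhang, W., Lin, X.: Efficient algorithms for densest subgraph discovery on large directed graphs. In: SIGMOD (2020)
14. Mitrović, S., Pan, T.: Sparsification framework for directed densest subgraph. arXiv:2610.00846 (2026)
15. Picard, J.C.: Maximal closure of a graph and applications to combinatorial problems. Manag. Sci. **22** (1976)
16. Sawlani, S., Wang, J.: Near-optimal fully dynamic densest subgraph. In: STOC (2020)
17. Zhou, Y., Liang, L., Fang, Y.: Efficient and scalable directed densest subgraph discovery. In: SIGMOD (2026). doi:10.1145/3769785
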